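# SHARP TIME REGULARITY FOR OPTIMAL TRAJECTORIES IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean Field Games in which agents pay for each jump lead to minimizing, among curves of probability densities, the sum of the $L^1$ length, a uniformly convex congestion cost and a potential energy. Dumas and Santambrogio proved that the optimal curve is Lipschitz in time with values in $L^2$ whenever the potential is. For square integrable potentials, we determine all exponents $0<\alpha\le1$, $1\le p\le\infty$ for which $C^{0,\alpha}$ regularity in time with values in $L^p$ always passes from the potential to the optimal curve: they are those with $p(1+\alpha)\ge2$. Below this threshold, already for quadratic congestion, the optimal curve can violate any prescribed modulus of continuity in $L^1$. For $\alpha=1$ we also find the best constant for every $p$.

## 1. Introduction

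This paper is about the time regularity of a population whose members move only by jumps. We ask how much of the regularity of the environment is inherited by the density of the population.

Mean Field Games, due to Lasry and Lions [10] and to Huang, Malhamé and Caines [9], describe equilibria of a continuum of agents who interact through their distribution. When the interaction is a local congestion cost, equilibria can be sought as minimizers of a global energy. Dumas and Santambrogio [4, 5] studied a model, inspired by housing, in which trajectories are piecewise constant and each relocation has a fixed price. The total price of the relocations is then a multiple of the $L^1$ length of the curve of densities. This leads to minimizing

$$
F(\rho):=TV(\rho;(0,T))+\int_0^T\!\!\int_\Omega\big(V\rho+f(\rho)\big)\,dx\,dt+\psi_0(\rho(0^+))+\psi_T(\rho(T^-))\tag{1}
$$

among curves of probability densities on a set $\Omega\subset\mathbb R^d$ of unit volume. Here $TV$ is the length in $L^1(\Omega)$, the function $f$ is $c_0$-convex with $c_0>0$, and $\psi_0,\psi_T$ are 1-Lipschitz and weakly lower semicontinuous on $L^1(\Omega)$.

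The main result of [4], Theorem 3.3, states that if $V\in\mathrm{Lip}([0,T];L^2(\Omega))$, then the minimizer belongs to the same space. Its proof differentiates the Euler–Lagrange equation in time and tests it against $\dot\rho$. Differentiating requires a full derivative of $V$, and this test function, which disposes of the mass constraint, produces the exponent $2$.

We remove both restrictions. Write $\|\cdot\|_p$ for the $L^p$ norm in space and

$$[u]_{\alpha,p}:=\sup_{s\ne t}\frac{\|u(t)-u(s)\|_p}{|t-s|^\alpha},\qquad 0<\alpha\le1,\quad 1\le p\le\infty.$$

For $V\in L^2((0,T)\times\Omega)\cap C^{0,\alpha}([0,T];L^p(\Omega))$ we prove (Theorem 4.2) that every minimizer satisfies

$$
[\rho]_{\alpha,p}\le\frac{C(\alpha,p)}{c_0}\,[V]_{\alpha,p}\qquad\text{provided that}\quad p(1+\alpha)\ge2.\tag{2}
$$

The theorem of [4] is the case $(\alpha,p)=(1,2)$. The range in (2) includes the critical curve and $p=\infty$, and it cannot be enlarged: if $p(1+\alpha)<2$, the minimizer for quadratic $f$ may fail to be Hölder continuous of any order, even in $L^1$ (Theorem 5.1). For $\alpha=1$ we show that the best constant in (2) is

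$$
\kappa_p:=\sup\Big\{\big\|g-\textstyle\int_0^1 g\big\|_{L^p(0,1)}:\ \|g\|_{L^p(0,1)}\le1\Big\}.
$$

This number was computed by Franchetti [6]. One has $\kappa_p\le2$, $\kappa_2=1$ and $\kappa_1=\kappa_\infty=2$.

The threshold has a simple interpretation. A bound on $[V]_{\alpha,p}$ allows $V$ to oscillate with period $\delta$ and amplitude $1/\delta$ on a set of measure $\delta^{p(1+\alpha)}$. Such an oscillation makes it worthwhile for agents to enter and leave the set during each period. They can arrive from one region and leave for another, so the set works as a pump with flow rate $\delta^{p(1+\alpha)-2}$.

Besides [4], the closest results concern total variation denoising. In the scalar case, Hölder continuity is preserved; see Caselles, Chambolle and Novaga [3] and, for the one-dimensional flow, Bonforte and Figalli [1]. In one variable, the local bound $|u'|\le|h'|$ between solution and datum is due to [1, 2] for scalar functions and to Giacomelli and Łasica [7] for vector-valued ones. Grochulska and Łasica [8] extended it to an arbitrary norm in the length term, with derivatives still measured in the Euclidean norm of the quadratic fidelity. This is the finite-dimensional counterpart of the case $p=2$ of Theorem 4.2(i). To our knowledge, the estimates for (1) with $p\neq2$ or $\alpha<1$, and the threshold, are new.

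We borrow from [4] the reduction to finitely many cells, and the comparison of two cells at a time, used there for space regularity. Our dual variable is a vector version of the classical taut string [11].

In Section 2 we replace $\Omega$ by a finite set and obtain the Lipschitz estimate from a time-discrete problem. Section 3 contains the main argument, a Hölder estimate independent of the number of points. Summing the flow rates of the pumps over all scales would diverge on the critical curve. We show instead that mass carried by pumps is moved twice at some smaller scale, and we exploit this factor $2$. Section 4 returns to (1), and Section 5 contains the examples that prove optimality.

Curves of bounded variation are identified with their right-continuous representatives. We will use the classical formula

$$
TV(\sigma;(a,b))=\sup_{0<h<b-a}\frac1h\int_a^{b-h}\|\sigma(t+h)-\sigma(t)\|_1\,dt.\tag{3}
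$$

It shows that $TV$ is convex, and lower semicontinuous for weak $L^1$ convergence in $(t,x)$.

## 2. Lipschitz regularity on a finite set

In Sections 2 and 3, $X$ is a finite set of *sites*, with a probability measure $\mu$ charging each of them. Integrals and norms in space refer to $\mu$. We assume that $f\in C^1(\mathbb R)$ and that $r\mapsto f'(r)-c_0r$ is non-decreasing. No sign is imposed on the densities.

The first lemma handles the multiplier of the mass constraint. For $\theta:X\to[0,1]$ define a linear operator on $\mathbb R^X$ by

$$P_\theta g:=\theta\Big(g-\frac{\int\theta g}{\int\theta}\Big),\qquad P_0:=0.$$

**Lemma 2.1.** *We have $\|P_\theta g\|_p\le\kappa_p\|g\|_p$ for $1\le p\le\infty$. Moreover, suppose that $\int u=\int v$ and $f'(u)-f'(v)=\vartheta\,(g+c)$, where $c\in\mathbb R$ and $\vartheta:X\to[0,1]$. Then $c_0(u-v)=P_\theta g$ for some $\theta:X\to[0,1]$.*

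*Proof.* The bound is clear if $p=\infty$ or $\theta=0$. Otherwise let $\mu_\theta:=\theta\mu/\int\theta$. The law of $g$ under $\mu_\theta$ is that of a function on $(0,1)$. Since $\theta^p\le\theta\le1$,

$$\int|P_\theta g|^p\le\int\theta\,\Big|g-\int g\,d\mu_\theta\Big|^p\le\kappa_p^p\int\theta|g|^p\le\kappa_p^p\|g\|_p^p.$$

Next, $c_0(u-v)$ has the sign of $f'(u)-f'(v)$ and no larger modulus. It therefore equals $\theta(g+c)$ with $0\le\theta\le1$. Its integral vanishes, so $c=-\int\theta g/\int\theta$ unless $\theta=0$. $\square$

**Lemma 2.2.** *Fix $h>0$, $V^1,\dots,V^N\in\mathbb R^X$, and $\rho^0,\rho^{N+1}\in\mathbb R^X$ of unit mass. Let $\rho^1,\dots,\rho^N$ minimize*

$$\sum_{k=0}^N\|\rho^{k+1}-\rho^k\|_1+h\sum_{k=1}^N\int\big(V^k\rho^k+f(\rho^k)\big)$$

*under the constraints $\int\rho^k=1$. Then there are $z^0,\dots,z^N\in[-1,1]^X$ and $c^1,\dots,c^N\in\mathbb R$ such that*

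$$
z^k(\rho^{k+1}-\rho^k)=|\rho^{k+1}-\rho^k|,\qquad \frac{z^k-z^{k-1}}h=f'(\rho^k)+V^k+c^k,\qquad \max_X z^k=-\min_X z^k.\tag{4}
$$

*Moreover, $c_0\|\rho^{k+1}-\rho^k\|_p\le\kappa_p\|V^{k+1}-V^k\|_p$ for $1\le k<N$ and every $p$.*

*Proof.* The first two conditions in (4) are the optimality conditions for a finite convex function on an affine subspace. To get the third, subtract $\frac12(\max z^k+\min z^k)$ from $z^k$ and adjust the constants $c^k$. If $\rho^{k+1}\ne\rho^k$, the difference takes both signs, so $z^k$ takes both values $\pm1$ and is unchanged. If $\rho^{k+1}=\rho^k$, the first condition is void and $z^k$ stays in $[-1,1]^X$.

For $1\le k<N$ put $d:=f'(\rho^{k+1})-f'(\rho^k)$, $g:=V^k-V^{k+1}$ and $c:=c^k-c^{k+1}$. Then

$$\frac{z^{k+1}-2z^k+z^{k-1}}h=d-(g+c).$$

If $d_x>0$, then $z^k_x=1$ and the left-hand side is non-positive at $x$, so $0<d_x\le g_x+c$. Likewise $d_x<0$ implies $g_x+c\le d_x<0$. Thus $d=\vartheta(g+c)$ with $0\le\vartheta\le1$, and Lemma 2.1 applies. $\square$

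Now let $V:[a,b]\to\mathbb R^X$ be Lipschitz. We call a Lipschitz curve $\rho:[a,b]\to\mathbb R^X$ of unit mass *calibrated* if there is a continuous $z:[a,b]\to[-1,1]^X$ such that:

- **(C1)** $\max_X z(t)=-\min_X z(t)$ for all $t$;
- **(C2)** $(z_x-z_y)'=f'(\rho_x)-f'(\rho_y)+V_x-V_y$ for all $x,y\in X$;
- **(C3)** if $s<t$ and $\pm(\rho_x(t)-\rho_x(s))>0$, then $z_x(\tau)=\pm1$ for some $\tau\in[s,t]$.

Given $m_a,m_b$ of unit mass, consider on $BV$ curves of unit mass the functional

$$
J(\sigma):=\|\sigma(a^+)-m_a\|_1+TV(\sigma;(a,b))+\|\sigma(b^-)-m_b\|_1+\int_a^b\!\!\int\big(V\sigma+f(\sigma)\big).\tag{5}
$$

**Proposition 2.3.** *The functional $J$ has a calibrated minimizer $\rho$, and for all $p\in[1,\infty]$ and $s<t$,*

$$
c_0\|\rho(t)-\rho(s)\|_p\le\kappa_p\int_s^t\|\dot V(\tau)\|_p\,d\tau.\tag{6}
$$

*Proof.* Let $h=(b-a)/N$ and $t_k=a+kh$. Apply Lemma 2.2 with $\rho^0=m_a$, $\rho^{N+1}=m_b$, and $V^k$ the mean of $V$ on $[t_{k-1},t_k)$. The step curve $\rho_N$ equal to $\rho^k$ on $[t_{k-1},t_k)$ minimizes $J$ among step curves on this grid. Since

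$$V^{k+1}-V^k=\int\Big(1-\frac{|\tau-t_k|}h\Big)_+\dot V(\tau)\,d\tau,$$

$\rho_N$ satisfies (6) up to an error $O(h)$. Comparison with the constant curve $1$ bounds $\rho_N$ in $L^2$. A subsequence therefore converges uniformly to a Lipschitz curve $\rho$ satisfying (6).

Let $z_N$ be the piecewise affine curve with $z_N(t_k)=z^k$. By (4), the differences $z_{N,x}-z_{N,y}$ are equi-Lipschitz. So are the $z_N$, because

$$2z^k_x=\max_y(z_x^k-z_y^k)+\min_y(z_x^k-z_y^k).$$

A further subsequence converges uniformly to some $z$, and (4) gives (C1) and (C2). If $\pm(\rho_x(t)-\rho_x(s))>0$, the same holds for $\rho_N$ when $N$ is large. Then $z_{N,x}=\pm1$ at a node in $[s,t]$, and (C3) follows.

Finally, given a competitor $\sigma$, let $\sigma_N$ equal $\sigma(t_{k-1}^+)$ on $[t_{k-1},t_k)$. This does not increase the sum of the first three terms of (5), and $\sigma_N\to\sigma$ boundedly a.e. Hence $J(\rho)\le\liminf J(\rho_N)\le\limsup J(\sigma_N)\le J(\sigma)$. $\square$

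## 3. Hölder regularity on a finite set

Fix a Lipschitz potential $V$, a calibrated curve $\rho$ on $[a,b]$, and exponents $0<\alpha\le1$, $1<p\le\infty$ with $p(1+\alpha)\ge2$. Set $M:=[V]_{\alpha,p}$. Constants $C$ in this section depend only on $\alpha$ and $p$.

For two sites $x,y$ write

$$w_{xy}:=z_x-z_y,\qquad q_{xy}:=f'(\rho_x)-f'(\rho_y),\qquad U_{xy}:=V_x-V_y,$$

and drop the indices when the pair is fixed. Then $w\in C^1$, $|w|\le2$ and $w'=q+U$. Where $w_{xy}>0$ we have $z_x>-1$ and $z_y<1$, so (C3) gives:

$$
\text{on any interval where }w_{xy}>0,\text{ the functions }\rho_x,\ -\rho_y,\ q_{xy}\text{ are non-decreasing.}\tag{7}
$$

Exchanging $x$ and $y$, we see that $q_{xy}$ is non-increasing on any interval where $w_{xy}<0$.

We begin with a rough bound at a fixed time.

**Lemma 3.1.** *If $[r-\ell,r+\ell]\subset[a,b]$, there are $c\in\mathbb R$ and $\Lambda:X\to[0,\infty)$ such that*

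$$|f'(\rho(r))+V(r)-c|\le\frac2\ell+2\Lambda,\qquad\|\Lambda\|_p\le\frac2\alpha M\ell^\alpha.$$

*Proof.* Set $\Lambda(x):=\int_{-\ell}^\ell|V_x(r+h)-V_x(r)|\,\frac{dh}{|h|}$. Minkowski's inequality gives the bound on its norm. Fix $x,y$ and put $\delta:=w'(r)-\Lambda(x)-\Lambda(y)$. We claim that $\delta\le2/\ell$, and we may assume $\delta>0$.

Suppose $w(r)\ge0$. Then $w>0$ immediately to the right of $r$. If $w>0$ on $(r,r+h)$ with $0<h\le\ell$, then (7) gives

$$w(r+h)-w(r)\ge h\,w'(r)-\int_r^{r+h}|U(\tau)-U(r)|\,d\tau\ge h\delta.$$

Thus $w$ cannot vanish on $(r,r+\ell]$, and $\ell\delta\le w(r+\ell)\le2$.

Suppose $w(r)<0$. If $w<0$ on $(r-h,r)$, then $q\ge q(r)$ there, and the same computation gives $w(r)-w(r-h)\ge h\delta$. Thus $w<0$ on $[r-\ell,r]$, and $\ell\delta\le-w(r-\ell)\le2$.

By symmetry, $|w'_{xy}(r)|\le2/\ell+\Lambda(x)+\Lambda(y)$. Choose $y$ minimizing $\Lambda$ and take $c:=f'(\rho_y(r))+V_y(r)$. $\square$

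The term $2/\ell$ is far too large on short intervals. To improve it we measure how far the differences $w_{xy}$ are from their maximal value $2$.

We first fix some constants. If $p<\infty$, let $\lambda:=(3/4)^{1/(p-1)}$ and $\varepsilon:=(1-\lambda)/10$. Choose $L\ge18$ so large that $H:=\frac{L+3}{L-3}$ satisfies

$$
H^2(\lambda+\varepsilon)+4\varepsilon<1.\tag{8}
$$

If $p=\infty$, take $L=18$ and define $H$ in the same way. In both cases $H^2\le2$.

For an interval $Q=[s,t]$, let $kQ$ be the concentric interval of length $k|Q|$. We call $Q$ *admissible* if $LQ\subset[a,b]$. For such $Q$ define

$$D_Q:=c_0(\rho(t)-\rho(s)),\qquad e_Q(x):=\min_{c\in\mathbb R}\int_{LQ}|V_x(\tau)-c|\,d\tau.$$

Subintervals $Q'\subset Q$ are admissible and satisfy $e_{Q'}\le e_Q$. Moreover,

$$
\int D_Q=0,\qquad\|e_Q\|_p\le M(L|Q|)^{1+\alpha}.\tag{9}
$$

Finally, set $G_{xy}:=2-(w_{xy})_+\ge0$ and define the *gap* of $Q$ by

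$$\eta(Q):=\min\big\{G_{xy}(\tau)+2e_Q(x)+2e_Q(y):\ \tau\in Q,\ x,y\in X\big\}.$$

If $D_Q\neq0$, then by (C3) and (C1) some $G_{xy}$ vanishes at a point of $Q$. Hence

$$
D_Q\ne0\quad\Longrightarrow\quad\eta(Q)\le4\|e_Q\|_\infty.\tag{10}
$$

Each $G_{xy}$ is non-negative and almost concave, which yields a Harnack inequality.

**Lemma 3.2.** *If $Q$ is admissible and $r,r'\in3Q$, then for all $x,y\in X$,*

$$G_{xy}(r')\le H\big(G_{xy}(r)+e_Q(x)+e_Q(y)\big).$$

*Proof.* Put $e:=e_Q(x)+e_Q(y)$. There is a constant $c$ with $\int_{LQ}|U-c|\le e$. A primitive $R$ of $U-c$ then has oscillation at most $e$ on $LQ$.

Assume $r\ne r'$. Let $r''$ be the endpoint of $LQ$ such that $r$ lies between $r'$ and $r''$. Let $\varphi$ be the affine function equal to $w_+$ at $r'$ and $r''$. We claim that $w_+(r)\le\varphi(r)+e$.

This is clear if $w(r)\le0$. Otherwise let $(s_0,s_1)\ni r$ be the largest open interval between $r'$ and $r''$ on which $w>0$. At $s_0$ and $s_1$ we have $w\le\varphi$. By (7), the function $w-R-\varphi$ is convex on $[s_0,s_1]$. Therefore $w(r)-\varphi(r)\le R(r)-\min_iR(s_i)\le e$, as claimed.

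Since $G(r'')\ge0$, the claim implies

$$G(r)+e\ge\frac{|r''-r|}{|r''-r'|}\,G(r').$$

As $|r-r'|\le3|Q|$ and $|r''-r|\ge\frac{L-3}2|Q|$, the fraction is at least $1/H$. $\square$

**Lemma 3.3.** *Let $Q$ be admissible and suppose that $z_x(\tau)=1$ for some $\tau\in3Q$. Then there is a site $v$ with $2e_Q(v)\le\eta(Q)$ and*

$$G_{xv}\le H^2\big(\eta(Q)+e_Q(x)\big)\quad\text{on }3Q.$$

*If instead $z_x(\tau)=-1$, the same holds with $G_{vx}$ in place of $G_{xv}$.*

*Proof.* Let $(\tau_0,u,v)$ attain the minimum defining $\eta(Q)$. Since $z_x(\tau)\ge z_u(\tau)$, Lemma 3.2 gives

$$G_{xv}(\tau)\le G_{uv}(\tau)\le H\big(G_{uv}(\tau_0)+e_Q(u)+e_Q(v)\big).$$

A second application, to the pair $(x,v)$, shows that on $3Q$

$$G_{xv}\le H^2\big(G_{uv}(\tau_0)+e_Q(u)+2e_Q(v)+e_Q(x)\big)\le H^2\big(\eta(Q)+e_Q(x)\big).$$

If $z_x(\tau)=-1$, start from $G_{ux}(\tau)\le G_{uv}(\tau)$ and use the site $u$. $\square$

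The next lemma says that a small gap limits the height of the increment $D_Q$.

**Lemma 3.4.** *For every admissible $Q$ there is $g:X\to[0,\infty)$ such that*

$$|D_Q|\le\frac{8\eta(Q)}{|Q|}+g,\qquad\|g\|_p\le CM|Q|^\alpha.$$

*Proof.* Write $Q=[s,t]$, $\ell=|Q|$, $\eta=\eta(Q)$ and $e=e_Q$.

First consider a site with $\eta+e(x)<1$ and $D_Q(x)>0$. By (C3), Lemma 3.3 applies and provides a site $v$. Since $H^2\le2$, the function $w=w_{xv}$ satisfies

$$0<2-2(\eta+e(x))\le w\le2\quad\text{on }3Q.$$

Using (7) and $q=w'-U$, we obtain

$$
\ell D_Q(x)\le\ell\big(q(t)-q(s)\big)\le\int_t^{t+\ell}q-\int_{s-\ell}^sq\le4(\eta+e(x))+e(x)+e(v)\le5(\eta+e(x)).
$$

If $D_Q(x)<0$, use $w_{vx}$ instead. Thus $|D_Q|\le5(\eta+e)/\ell$ on the set $\{\eta+e<1\}$.

For the other sites, apply Lemma 3.1 at $r=s$ and at $r=t$. This gives

$$f'(\rho(t))-f'(\rho(s))=c+\xi_1+\xi_2,\qquad c\in\mathbb R,\quad\|\xi_1\|_\infty\le\frac4\ell,\quad\|\xi_2\|_p\le CM\ell^\alpha.$$

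By Lemma 2.1, $D_Q=P_\theta\xi_1+P_\theta\xi_2$ for some $\theta$, so $|D_Q|\le8/\ell+|P_\theta\xi_2|$. On $\{\eta+e\ge1\}$ we have $8/\ell\le8(\eta+e)/\ell$. By (9) and Lemma 2.1, the function $g:=8e/\ell+|P_\theta\xi_2|$ has the required properties. $\square$

Conversely, a large gap limits the total mass of the increment. This is the only step that uses $p(1+\alpha)\ge2$.

**Lemma 3.5.** *Let $p<\infty$ and $\beta:=p(1+\alpha)-1\ge1$. Define*

$$A:=\sup_Q\frac{\|D_Q\|_p}{|Q|^\alpha},\qquad B:=\sup_Q\frac{\eta(Q)^{p-1}\|D_Q\|_1}{|Q|^\beta},$$

*where $Q$ ranges over admissible intervals. Then $A$ and $B$ are finite, and $B\le CAM^{p-1}$.*

*Proof.* Since $X$ is finite and $\rho,V$ are Lipschitz, $\|D_Q\|_\infty=O(|Q|)$ and $\|e_Q\|_\infty=O(|Q|^2)$. Together with (10) and $\beta\le2p-1$, this shows that $A$ and $B$ are finite.

Fix an admissible $Q$ with $\eta:=\eta(Q)>0$, and let $S:=\{x:e_Q(x)\le\varepsilon\eta\}$.

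STEP 1. *Sites outside $S$.* By Hölder's inequality and (9),

$$
\eta^{p-1}\int_{X\setminus S}|D_Q|\le\varepsilon^{1-p}\|e_Q\|_p^{p-1}\|D_Q\|_p\le CAM^{p-1}|Q|^\beta,\tag{11}
$$

because $(1+\alpha)(p-1)+\alpha=\beta$. In the next steps we prove

$$
\eta^{p-1}\int_S|D_Q|\le\tfrac23B|Q|^\beta.\tag{12}
$$

We may assume $\int_S|D_Q|>0$.

STEP 2. *Choice of a smaller scale.* Set $Q_0:=Q$. By the triangle inequality we can choose successively a half $Q_{n+1}$ of $Q_n$ so that

$$\int_S|D_{Q_n}|\ge2^{-n}\int_S|D_Q|>0\quad\text{for all }n.$$

By (10), $\eta(Q_n)\to0$. Let $n\ge0$ be the first index with $\eta(Q_{n+1})<\lambda\eta$. Then $\eta(Q_n)\ge\lambda\eta$.

STEP 3. *$D_{Q_n}$ does not take both signs on $S$.* Otherwise, (C3) provides $i,j\in S$ and $\tau_1,\tau_2\in Q_n\subset3Q_{n+1}$ with $z_i(\tau_1)=1$ and $z_j(\tau_2)=-1$. Let $v$ be given by Lemma 3.3, applied to $Q_{n+1}$ and $i$. Since $z_j(\tau_2)\le z_v(\tau_2)$,

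$$G_{ij}(\tau_2)\le G_{iv}(\tau_2)\le H^2\big(\eta(Q_{n+1})+e_{Q_{n+1}}(i)\big)\le H^2(\lambda+\varepsilon)\eta.$$

Using $(\tau_2,i,j)$ in the definition of $\eta(Q)$, we get $\eta\le\big(H^2(\lambda+\varepsilon)+4\varepsilon\big)\eta$. This contradicts (8).

STEP 4. *The factor 2.* As $D_{Q_n}$ has zero integral, Step 3 implies $\|D_{Q_n}\|_1\ge2\int_S|D_{Q_n}|$. Therefore

$$B\,2^{-n\beta}|Q|^\beta\ge\eta(Q_n)^{p-1}\|D_{Q_n}\|_1\ge2\lambda^{p-1}\,2^{-n}\,\eta^{p-1}\int_S|D_Q|.$$

Since $\beta\ge1$ and $2\lambda^{p-1}=3/2$, this proves (12).

Adding (11) and (12) and taking the supremum over $Q$ gives $B\le\frac23B+CAM^{p-1}$. The claim follows because $B$ is finite. $\square$

**Proposition 3.6.** *We have $c_0[\rho]_{\alpha,p}\le CM$ on $[a,b]$. Moreover, with $r=\frac{a+b}2$ and $\ell=\frac{b-a}2$,*

$$
c_0\|\rho(r)-1\|_p\le2\|V(r)\|_p+\frac4\ell+CM\ell^\alpha.\tag{13}
$$

*Proof.* We first show that $\|D_Q\|_p\le CM|Q|^\alpha$ for admissible $Q$. For $p=\infty$ this follows from Lemma 3.4, (9) and (10).

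For $p<\infty$, Lemma 3.4 shows that at each site either $|D_Q|\le2g$ or $|D_Q|\le16\eta(Q)/|Q|$. Since $\beta+1-p=\alpha p$,

$$\|D_Q\|_p^p\le2^p\|g\|_p^p+\Big(\frac{16\eta(Q)}{|Q|}\Big)^{p-1}\|D_Q\|_1\le C(M^p+B)|Q|^{\alpha p}.$$

Lemma 3.5 then gives $A^p\le C(M^p+AM^{p-1})$. As $p>1$ and $A<\infty$, we conclude that $A\le CM$.

Now take any $s<t$ in $[a,b]$ and put $\gamma:=1-1/L$. The points $s+\frac{t-s}2\gamma^k$ and $t-\frac{t-s}2\gamma^k$, $k\ge0$, divide $(s,t)$ into admissible intervals, two of each length $\frac{t-s}{2L}\gamma^k$. Summing the estimates and using the continuity of $\rho$ gives $c_0\|\rho(t)-\rho(s)\|_p\le CM(t-s)^\alpha$.

Finally, (13) follows from Lemma 3.1 and from Lemma 2.1 with $u=\rho(r)$ and $v=1$. $\square$

## 4. Regularity in the $L^1$ setting

Let $\Omega\subset\mathbb R^d$ be a measurable set of unit volume. Let $E$ be the set of curves in $BV((0,T);L^1(\Omega))\cap L^2((0,T)\times\Omega)$ with unit mass at each time. We minimize (1) on $E$ under the following assumptions.

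- **(H1)** $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $f=+\infty$ on $(-\infty,0)$, $f(1)<\infty$, and $f(r)-\frac{c_0}2r^2$ is convex for some $c_0>0$.
- **(H2)** $V\in L^2((0,T)\times\Omega)$.
- **(H3)** $\psi_0,\psi_T:L^1(\Omega)\to\mathbb R$ are 1-Lipschitz and weakly lower semicontinuous.

Assumption (H1) encodes $\rho\ge0$, and it also allows an upper constraint on the density. By (H3), a jump at $t=0$ or $t=T$ never lowers the cost. Evaluating the penalizations at $\rho(0^+)$ and $\rho(T^-)$ therefore gives the same problem on $(0,T)$ as in [4].

**Lemma 4.1.** *Assume (H1) and (H2). Let $[a,b]\subset(0,T)$, let $m_a,m_b$ be probability densities on $\Omega$, and let $\rho$ minimize the functional (5), now written on $\Omega$. Let $\chi_n$ be standard mollifiers in time. Let $\Pi_n$ be the averaging operators of an increasing sequence of finite partitions generating the measurable subsets of $\Omega$ up to null sets. Set*

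$$V_n:=\Pi_n(\chi_n*V),\qquad f_n(r):=\frac{c_0}2r^2+\min_{r'}\Big\{f(r')-\frac{c_0}2r'^2+n|r-r'|^2\Big\}.$$

*For large $n$, let $\rho_n$ be the curve given by Proposition 2.3 for the data $f_n,V_n,\Pi_nm_a,\Pi_nm_b$, the sites being the cells of positive measure. Then $\rho_n\rightharpoonup\rho$ in $L^2((a,b)\times\Omega)$.*

*Proof.* By the standard properties of the Moreau envelope, $f_n$ satisfies the assumptions of Section 2, $f_n\uparrow f$, and $f_n(r)\ge\frac{c_0}4r^2-C$ with $C$ independent of $n$. The operators $\Pi_n$ are contractions of every $L^p$, and they converge strongly to the identity in $L^1$ and $L^2$. In particular $V_n\to V$ in $L^2((a,b)\times\Omega)$.

Let $J_n$ be the functional (5) with the approximate data. Jensen's inequality and $f_n\le f$ give

$$J_n(\rho_n)\le J_n(\Pi_n\rho)\le J(\rho)+\int_a^b\!\!\int_\Omega(V_n-V)\rho.$$

Hence $(\rho_n)$ is bounded in $L^2$. Let $\sigma$ be the weak limit of a subsequence. It has unit mass for a.e. $t$.

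The sum of the first three terms of $J_n(\rho_n)$ is the variation on $(a-1,b+1)$ of $\rho_n$, extended by $\Pi_nm_a$ and $\Pi_nm_b$. These extensions converge weakly in $L^1$ to the extension of $\sigma$ by $m_a$ and $m_b$, so (3) gives lower semicontinuity of this sum. The linear term converges. For each fixed $k$,

$$\iint f_k(\sigma)\le\liminf_n\iint f_k(\rho_n)\le\liminf_n\iint f_n(\rho_n),$$

and we let $k\to\infty$ by monotone convergence. Altogether $J(\sigma)\le J(\rho)$. Since $J$ is strictly convex, $\sigma=\rho$. $\square$

**Theorem 4.2.** *Under (H1)–(H3), the functional $F$ has a minimizer in $E$, which is unique if $\psi_0$ and $\psi_T$ are convex. Let $\rho$ be any minimizer, $I\subset(0,T)$ an open interval, and $1\le p\le\infty$.*

*(i) Let $\nu:I\to\mathbb R$ be non-decreasing and right-continuous. If $\|V(t)-V(s)\|_p\le\nu(t)-\nu(s)$ for all $s<t$ in $I$, then*

$$\|\rho(t)-\rho(s)\|_p\le\frac{\kappa_p}{c_0}\big(\nu(t)-\nu(s)\big)\qquad\text{for all }s<t\text{ in }I.$$

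*(ii) Let $0<\alpha\le1$ and $p(1+\alpha)\ge2$. If $V\in C^{0,\alpha}(I;L^p(\Omega))$, then $\rho\in C^{0,\alpha}(I;L^p(\Omega))$ and, with seminorms taken on $I$,*

$$[\rho]_{\alpha,p}\le\frac{C(\alpha,p)}{c_0}\,[V]_{\alpha,p}.$$

*The constant depends only on $\alpha$ and $p$, and one can take $C(1,p)=\kappa_p$.*

*Proof.* STEP 1. *Existence and uniqueness.* We have $F(1)<\infty$, and $\psi_0,\psi_T$ are bounded on probability densities. A minimizing sequence is thus bounded in $L^2$ and has bounded variation. Up to a subsequence, it converges weakly in $L^2$ to some $\rho\in E$. For $0<\delta<T/2$, the Lipschitz condition in (H3) gives $F\ge F_\delta$, where

$$F_\delta(\sigma):=TV(\sigma;(\delta,T-\delta))+\int_0^T\!\!\int_\Omega\big(V\sigma+f(\sigma)\big)+\psi_0\Big(\frac1\delta\int_0^\delta\sigma\,dt\Big)+\psi_T\Big(\frac1\delta\int_{T-\delta}^T\sigma\,dt\Big).$$

Each $F_\delta$ is weakly lower semicontinuous, so $F_\delta(\rho)\le\inf F$. Letting $\delta\to0$ gives $F(\rho)=\inf F$. If $\psi_0$ and $\psi_T$ are convex, then $F$ is strictly convex.

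STEP 2. *Localization.* Let $\rho$ be a minimizer and $[a,b]\subset I$. Comparing $\rho$ with curves that differ from it only on $(a,b)$, we see that it minimizes (5) with $m_a=\rho(a^-)$ and $m_b=\rho(b^+)$. Let $\rho_n$ be as in Lemma 4.1, with $n$ so large that $V_n$ on $[a,b]$ only involves values of $V$ on $I$.

In case (i), put $\nu_n:=\chi_n*\nu$. Then $\|\dot V_n\|_p\le\nu_n'$, and (6) gives

$$
c_0\|\rho_n(t)-\rho_n(s)\|_p\le\kappa_p\big(\nu_n(t)-\nu_n(s)\big).\tag{14}
$$

In case (ii) with $p>1$, we have $[V_n]_{\alpha,p}\le[V]_{\alpha,p}$, and Proposition 3.6 gives

$$
c_0\|\rho_n(t)-\rho_n(s)\|_p\le C(\alpha,p)[V]_{\alpha,p}(t-s)^\alpha.\tag{15}
$$

Together with (13), this also bounds $\|\rho_n(t)\|_p$ uniformly in $n$ and $t$.

STEP 3. *Passage to the limit.* Fix $a<s<t<b$ and a small $\delta>0$. The functions

$$\frac1\delta\int_0^\delta\big(\rho_n(t+h)-\rho_n(s+h)\big)\,dh$$

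converge weakly in $L^2(\Omega)$ to the same expression for $\rho$. As $\delta\to0$, that expression tends to $\rho(t)-\rho(s)$ in $L^1(\Omega)$. The norm $\|\cdot\|_p$ is lower semicontinuous under both convergences. We average (14) or (15) over the pairs $(s+h,t+h)$, let $n\to\infty$, and then let $\delta\to0$. This yields the stated estimates. The same argument applied to $\rho_n(t+h)$ alone shows that $\rho(t)\in L^p$ in case (ii).

Finally, (i) with $\nu(t)=[V]_{1,p}\,t$ gives $C(1,p)=\kappa_p$. It also settles (ii) for $p=1$, where necessarily $\alpha=1$. $\square$

**Remark 4.3.** Steps 2 and 3 use only minimality under perturbations compactly supported in time. The estimates therefore hold for Dirichlet and periodic problems too. For $1\le p<\infty$ and $V\in W^{1,1}(I;L^p)$, statement (i) gives a pointwise bound in time: at a.e. instant, the metric speed of $\rho$ in $L^p$ is at most $\frac{\kappa_p}{c_0}\|\dot V(t)\|_p$.

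## 5. Optimality of the exponents and of the constant

In this section $f(r)=r^2/2$ for $r\ge0$, so that $c_0=1$. The first example is built from the pumps described in the introduction.

**Theorem 5.1.** *Let $T=2$ and $\psi_0=\psi_T=0$. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(0^+)=0$. There is a potential $V\in L^2((0,2)\times\Omega)$, belonging to $C^{0,\alpha}([0,2];L^p(\Omega))$ for all $\alpha>0$ and $p\ge1$ with $p(1+\alpha)<2$, whose unique minimizer satisfies*

$$\sup_{1/2\le s<t\le1}\frac{\|\rho(t)-\rho(s)\|_1}{\omega(t-s)}=+\infty.$$

*Proof.* STEP 1. *The curve.* For $n\ge1$ let $m_n:=2^{-n}/100$ and $t_n:=1-2^{-n}$. Choose $0<\ell_n\le2^{-n-2}$ with $\omega(\ell_n)\le m_n/n$. The intervals $I_n:=[t_n,t_n+\ell_n]$ are disjoint. Choose integers $k_n\ge1$ with $\delta_n:=\ell_n/k_n\le\ell_n^{\,n}$. Partition $\Omega$ into sets $\Omega_+,\Omega_-,\Omega_1,\Omega_2,\dots$ with

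$$|\Omega_n|=\frac{m_n\delta_n^2}{\ell_n},\qquad|\Omega_+|=|\Omega_-|\ge\frac13.$$

The functions $\rho$, $\zeta$ and $V$ below are constant in space on each of these sets, and subscripts denote their values.

Take $\phi\in C_c^\infty((0,\frac12))$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac18,\frac38]$. Take $j\in C_c^\infty((\frac18,\frac38))$ with $j\ge0$ and $\int j=1$. Extend both with period $1$. For $t\in I_n$ and $\tau=(t-t_n)/\delta_n$, set

$$\phi_n^{\rm in}=\phi(\tau),\quad\phi_n^{\rm out}=\phi(\tau-\tfrac12),\quad j_n^{\rm in}=\frac{m_n}{\ell_n}\,j(\tau),\quad j_n^{\rm out}=\frac{m_n}{\ell_n}\,j(\tau-\tfrac12).$$

Outside $I_n$ these four functions are zero. Define $\rho$ by $\rho(0)=1$ and

$$|\Omega_-|\dot\rho_-=-\sum_nj_n^{\rm in},\qquad|\Omega_n|\dot\rho_n=j_n^{\rm in}-j_n^{\rm out},\qquad|\Omega_+|\dot\rho_+=\sum_nj_n^{\rm out}.$$

During $I_n$, a mass $m_n$ travels from $\Omega_-$ to $\Omega_+$ through $\Omega_n$. Both $\rho_+-1$ and $1-\rho_-$ lie in $[0,\frac3{100}]$. Also $0\le\rho_n-1\le1/\delta_n$, with $\rho_n=1$ outside $I_n$. Thus $\rho$ is a curve of probability densities in $W^{1,1}((0,2);L^1)$, and

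$$
\|\rho(t_n+\ell_n)-\rho(t_n)\|_1=2m_n\ge2n\,\omega(\ell_n).\tag{16}
$$

STEP 2. *A dual variable.* Let $\chi:[0,2]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ near $2$. Define

$$\zeta_\pm(t):=\chi(t)\int_0^t(\rho_\pm-1),\qquad\zeta_n:=(\zeta_-+2)\phi_n^{\rm in}+(\zeta_+-2)\phi_n^{\rm out}.$$

Then $-1\le\zeta_-\le0\le\zeta_+\le1$. At each time at most one $\zeta_n$ is non-zero, and it lies in $[\zeta_+-2,\zeta_-+2]$. Hence the oscillation of $\zeta(t,\cdot)$ on $\Omega$ is at most $2$. Moreover, $\zeta_n-\zeta_-=2$ where $j_n^{\rm in}>0$, and $\zeta_+-\zeta_n=2$ where $j_n^{\rm out}>0$. Consequently, for a.e. $t$,

$$
\int_\Omega\zeta\dot\rho=2\sum_n\big(j_n^{\rm in}+j_n^{\rm out}\big)=\|\dot\rho\|_1.\tag{17}
$$

STEP 3. *The potential.* Set $V:=\partial_t\zeta+1-\rho$. The functions $V_\pm$ vanish on $[0,1]$. They are Lipschitz on $[0,2]$, since $\rho_\pm$ are constant on $[1,2]$.

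The function $V_n$ is smooth and supported in $I_n$. On $I_n$ we have $|\zeta_\pm'|\le1$ and $|\zeta_\pm''|\le Cm_n/\ell_n\le C/\delta_n$. Hence

$$|V_n|\le C\delta_n^{-1},\qquad|V_n'|\le C\delta_n^{-2},$$

with $C$ independent of $n$. The integral of $V^2+(\rho-1)^2$ over $(0,2)\times\Omega_n$ is therefore at most $C\ell_n|\Omega_n|\delta_n^{-2}=Cm_n$. So $V$, $\rho$ and $\partial_t\zeta$ are square integrable, and $\rho\in E$.

The same bounds give $|V_n(t)-V_n(s)|\le C\delta_n^{-1-\alpha}|t-s|^\alpha$. If $\gamma:=2-p(1+\alpha)>0$, then

$$\sum_n|\Omega_n|\,\delta_n^{-p(1+\alpha)}=\sum_n\frac{m_n\delta_n^\gamma}{\ell_n}\le\sum_nm_n\ell_n^{\,n\gamma-1}<\infty.$$

Since $V(0)=0$, this proves $V\in C^{0,\alpha}([0,2];L^p)$.

STEP 4. *Minimality.* Let $\sigma\in E$ be non-negative. Its increments have zero integral, while $\zeta$ has oscillation at most $2$ in space and compact support in $(0,2)$ in time. By (3),

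$$-\iint\sigma\,\partial_t\zeta=\lim_{h\to0^+}\iint\zeta(t)\,\frac{\sigma(t+h)-\sigma(t)}h\le TV(\sigma;(0,2)).$$

By (17), equality holds for $\sigma=\rho$. It follows that

$$F(\sigma)\ge\iint\Big((1-\rho)\sigma+\frac{\sigma^2}2\Big)=F(\rho)+\frac12\iint(\sigma-\rho)^2.$$

So $\rho$ is the unique minimizer, and (16) concludes the proof. $\square$

**Proposition 5.2.** *For every $p\in[1,\infty]$, the constant $C(1,p)=\kappa_p$ in Theorem 4.2 cannot be lowered.*

*Proof.* Let $g\in L^\infty(\Omega)$ be non-constant and put $\bar g:=g-\int g$. After multiplying $g$ by a small constant, we may assume $T\|\bar g\|_\infty\le1$. Set

$$V(t):=-tg,\qquad\psi_0(\sigma):=\int_\Omega\sigma\,\mathrm{sgn}\,\bar g,\qquad\psi_T:=-\psi_0,\qquad\rho(t):=1+t\bar g.$$

For every $\sigma\in E$ we have $TV(\sigma;(0,T))+\psi_0(\sigma(0^+))+\psi_T(\sigma(T^-))\ge0$, with equality for $\sigma=\rho$. Since $\rho(t)+V(t)$ is constant in space, $\rho(t)$ also minimizes $\int(V(t)\sigma+\sigma^2/2)$ among probability densities. Thus $\rho$ is the minimizer of $F$, and

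$$\frac{[\rho]_{1,p}}{[V]_{1,p}}=\frac{\|g-\int g\|_p}{\|g\|_p}.$$

Lebesgue measure on $\Omega$ has no atoms, so the supremum of this ratio over bounded $g$ is $\kappa_p$. $\square$
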